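# A CUBE-ROOT LAW FOR SPARSE IMAGES IN DCT AND HAAR BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Images are often modelled as a few cosines plus a few wavelets. The usual worst-case guarantees for separating the two parts need low coherence or short atoms, and the full-depth Haar basis offers neither.

We consider images with $N=n\times n$ pixels, $n$ a power of two, in the union of the 2D DCT and the full-depth Haar basis with square supports, counting the constant atom once. We determine exactly how many cosines and wavelets a linear dependence requires. Uniqueness ends at order $N^{1/3}$ atoms. The cause is the $2n-2$ nonconstant cosines that are constant along one axis: without them the familiar $\sqrt N$ returns. For every fixed $\lambda$, all representations with at most $\lambda N^{1/3}$ atoms from each basis can be found in polynomially many exact arithmetic operations, whereas for unbounded $\lambda$ the list can be superpolynomial. Below a small multiple of the threshold, a near-linear-time algorithm attains the optimal noise amplification up to a constant.

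***Index Terms***— Sparse representation, union of bases, uncertainty principle, DCT, Haar wavelets.

## 1. INTRODUCTION

Splitting an image into a texture, sparse in the DCT, and a cartoon, sparse in wavelets, is a standard use of overcomplete dictionaries [1]. Oñativia, Lu and Dragotti [2] motivate their work by this problem for DCT and Haar atoms. Their analysis concerns one-dimensional signals and a single Haar level. We ask about the motivating problem itself: *how many cosines and Haar wavelets, of all levels, can an image contain before the decomposition becomes ambiguous or cannot be computed?*

Let $y$ be a real $n\times n$ image, where $n$ is a power of two and $N=n^2$. We seek sparse solutions of
$$y=Dx,\qquad D=[\Phi,\Psi], \tag{1}$$
where $\Phi$ is the 2D DCT basis and $\Psi$ contains the $N-1$ Haar wavelets. The constant image belongs to both bases and is kept only in $\Phi$. A vector $x$ is $(K_p,K_q)$-sparse if it uses at most $K_p$ DCT atoms and $K_q$ wavelets. The *spark* is the least number of linearly dependent atoms. All $K$-sparse representations are unique exactly when $2K$ is less than the spark [3].

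For two orthonormal bases of coherence $\mu$, uniqueness holds below $1/\mu$ atoms, which is $\sqrt N$ for spikes and sinusoids [4]–[6]. Here $\mu>0.9$, so this bound certifies a single atom. ProSparse [2], [7] can pass the coherence bound by applying Prony's method to a window that no local atom touches. One coarse wavelet already touches every window.

Donoho and Huo [5] handled sinusoids and Meyer wavelets in one dimension, with a sparsity condition on each octave, using the fact that these wavelets are bandlimited. For images, the closest result we know is due to Alberti and Ammari [8, Prop. 3]. It is an uncertainty principle for Haar wavelets against sinusoids confined to a fixed low-frequency square. Local Fourier–Haar coherence has been used for random sampling [9], and lists of sparse representations are studied in [7], [10].

Here the frequencies and levels are arbitrary. Call a DCT atom a *stripe* if exactly one of its two frequencies is zero. We show that any dependence between $K_s$ stripes, $K_c$ other DCT atoms and $K_q$ wavelets satisfies the sharp inequality
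$$(K_s^2+K_c)\,K_q\ \ge\ N/4. \tag{2}$$
Stripes thus count quadratically, and the spark has order $N^{1/3}$. We then give an algorithm that finds all $(K_p,K_q)$-sparse representations in $N^{O(1+K_p^2K_q/N)}$ operations. Finally we treat noise, where the threshold $K_p^2K_q\approx N$ reappears even for images without stripes. Throughout, operations are exact real arithmetic and comparisons, with square roots and the trigonometric constants available.

## 2. THE DCT SEEN THROUGH THE HAAR SUBBANDS

### 2.1. Notation

We write $[m]=\{0,\dots,m-1\}$, and $\lfloor p\rfloor_2$ for the largest power of two not exceeding $p$. The integers $m,s,t,T$ are always powers of two. Norms are Euclidean unless marked, and $\lesssim$ hides an absolute constant.

The DCT vectors of length $m$ are $\phi^m_0[a]=1/\sqrt m$ and
$$\phi^m_\ell[a]=\sqrt{2/m}\,\cos\big(\pi\ell(a+\tfrac12)/m\big),\qquad 1\le \ell<m,\ a\in[m].$$
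For $\ell\in[m]^2$ we put $\phi^m_\ell=\phi^m_{\ell_1}\otimes\phi^m_{\ell_2}$. Its entries have magnitude at most $2/m$. The superscript is dropped when $m=n$.

For $m\le n$ and $r=n/m$, the operator $R_m$ sums an image over its $r\times r$ blocks and divides by $r$. Its transpose maps $m\times m$ arrays isometrically onto the space $V_m$ of images constant on those blocks. Define
$$(A_0v)[a]=\frac{v[2a]+v[2a+1]}{\sqrt2},\qquad (A_1v)[a]=(-1)^a\,\frac{v[2a]-v[2a+1]}{\sqrt2}.$$
For $t\le n/2$ and $e\in\{(1,0),(0,1),(1,1)\}$, the *subband* operator
$$S_{t,e}=(A_{e_1}\otimes A_{e_2})R_{2t}$$
returns a $t\times t$ array. Its rows are the Haar wavelets of level $t$ and type $e$, up to sign. The space $V_m$ is spanned by the constant and the wavelets of levels $t<m$.

### 2.2. Aliasing classes

The images $w^m_\nu=R_m^T\phi^m_\nu$, $\nu\in[m]^2$, form an orthonormal basis of $V_m$. In one dimension set $C_0=\{0\}$ and
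$$C_\nu=\{\ell\in[n]:\ell\equiv\pm\nu \pmod{2m}\},\qquad 1\le\nu<m.$$
For $\nu\in[m]^2$, the *class* of $\nu$ is $C_\nu=C_{\nu_1}\times C_{\nu_2}$. The classes are disjoint. The class of a stripe consists of $r$ stripes. If $\nu_1\nu_2\neq0$, the class consists of $r^2$ atoms with both frequencies nonzero.

**Lemma 1.** *The DCT support of $w^m_\nu$ is exactly $C_\nu$. Each of $R_m\phi_\ell$, $S_{t,e}\phi_\ell$ and $S_{t,e}w^{2t}_\nu$ is a multiple, possibly zero, of a single DCT atom of the appropriate size.*

*Proof.* All operators are tensor products, so we work in one dimension. Constants are mapped to constants or to zero. For $\ell\ne0$, summing a geometric series gives
$$(R_m\phi_\ell)[a]=\frac{\sin(\pi\ell/2m)}{r\sin(\pi\ell/2n)}\sqrt{2/m}\,\cos\big(\pi\ell(a+\tfrac12)/m\big). \tag{3}$$
This vanishes if $m$ divides $\ell$. Otherwise it is a nonzero multiple of the $\phi^m_\nu$ with $\ell\in C_\nu$. That proves the claims about $w^m_\nu$ and $R_m$, and $A_0$ is a special case of block summation. Finally, for $1\le\ell<2t$, the vector $A_1\phi^{2t}_\ell$ is proportional to
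$$(-1)^a\sin\big(\pi\ell(a+\tfrac12)/t\big)=\cos\big(\pi(t-\ell)(a+\tfrac12)/t\big),$$
hence to $\phi^t_{|t-\ell|}$. $\square$

One class will supply several examples. For $m=T\ge2$, the set $C_1$ has one element $\ell_i$ in each interval $(iT,(i+1)T)$, $0\le i<n/T$. By (3) and $\sin(\pi\ell/2n)\ge\ell/n$, the corresponding coefficients of the one-dimensional vector $w^T_1$ satisfy
$$|\beta_i|\le\frac{\pi}{2iT},\qquad i\ge1. \tag{4}$$
For $T=2$, (3) also gives $\beta_0\ge2\sqrt2/\pi$. Since $w^2_{(1,0)}$ is a wavelet, this is the coherence bound quoted in the introduction.

## 3. UNIQUENESS IN THE UNION OF DCT AND HAAR BASES

### 3.1. The DCT of dyadic size

For the DCT of a $t\times t$ array, coherence shows that the product of the two support sizes is at least $t^2/4$. We need the exact bound. Results of this type for Fourier matrices of prime power order are in [11]. Our proof uses reduction modulo a cyclotomic prime, as in Frenkel's proof of Chebotarëv's theorem [12], and a case of the weight bound of Massey, Costello and Justesen [13], which we reprove.

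**Lemma 2.** *If a nonzero $t\times t$ array has $q$ nonzero entries and $p$ nonzero DCT coefficients, then $\lfloor p\rfloor_2\lfloor q\rfloor_2\ge t^2$.*

*Proof.* We first show that $\lfloor p\rfloor_2\lfloor q\rfloor_2\ge t$ for a vector $v$ of length $t$. Let $\zeta=e^{j\pi/t}$ and
$$Q(z)=\sum_{a\in[t]}v[a]\,(z^{t+a}+z^{t-1-a}).$$
Then $Q(-1)=0$, and $Q(\zeta^{\pm\ell})$ is proportional to the $\ell$-th DCT coefficient of $v$. So $Q$ vanishes at some $2t-2p$ distinct powers of $\zeta$.

These vanishing conditions are linear equations over $\mathbb Q(\zeta)$. They therefore have a nonzero solution over $\mathbb Q(\zeta)$ supported inside the support of $v$, and we replace $v$ by it. Scale it so that its entries lie in $\mathbb Z[\zeta]$ and are not all divisible by $1-\zeta$. Recall that $\mathbb Z[\zeta]/(1-\zeta)=\mathbb F_2$. The reduction of $Q$ modulo $1-\zeta$ is then divisible by $(z+1)^{2t-2p}=(z^2+1)^{t-p}$.

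Write the even part of this reduction as $E(z^2)$. Exactly one of $t+a$ and $t-1-a$ is even. Hence $E\in\mathbb F_2[u]$ is nonzero, has degree less than $t$, has at most $q$ terms, and is divisible by $(u+1)^{t-p}$. We claim that any such polynomial has at least $t/\lfloor p\rfloor_2$ terms.

- If $p=t$, this is clear.
- If $t/2\le p<t$, then $E(1)=0$, so $E$ has at least two terms.
- If $p<t/2$, then $E=(u^{t/2}+1)E'$, where $\deg E'<t/2$ and $(u+1)^{t/2-p}$ divides $E'$. Then $E$ has twice as many terms as $E'$, and we use induction on $t$.

Since $t/\lfloor p\rfloor_2$ is a power of two, the one-dimensional bound follows.

For an array, transform only the columns. Suppose the result has $q'$ nonzero columns and $p'$ nonzero rows. The one-dimensional bound, applied to the columns and then to the rows, gives
$$q\ge q't/\lfloor p'\rfloor_2,\qquad p\ge p't/\lfloor q'\rfloor_2.$$
Round both inequalities down to powers of two and multiply. $\square$

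### 3.2. The cube-root law

**Proposition 1.** *If a nonzero image is a combination of $K_q$ wavelets, and also a combination of $K_s$ stripes and $K_c$ other DCT atoms, then (2) holds. Equality is attained both with $K_c=0$ and with $K_s=0$.*

*Moreover, $D$ has a nonzero $(K_p,K_q)$-sparse null vector if and only if there is a power of two $t\le n/2$ with*
$$K_q\ge t^2\quad\text{and}\quad K_p\ge n/(2t). \tag{5}$$

*Proof.* Let $s$ be the finest wavelet level used by the image $g$, and put $r=n/(2s)$. Then $g$ lies in $V_{2s}$ and has mean zero. Suppose its expansion in the basis $w^{2s}_\nu$ has $p$ nonzero terms, of which $p_s$ have a stripe index. By Lemma 1,
$$K_s\ge p_sr,\qquad K_c\ge(p-p_s)r^2.$$
Hence $K_s^2+K_c\ge pr^2$ and $K_s+K_c\ge pr$.

Some subband $S_{s,e}g$ is nonzero. It has at most $K_q$ nonzero entries and, by Lemma 1, at most $p$ nonzero DCT coefficients. Lemma 2 gives
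$$K_q\ge s^2/\lfloor p\rfloor_2.$$
Thus $(K_s^2+K_c)K_q\ge r^2s^2=N/4$. Also, (5) holds for $t=\max(1,s/\lfloor p\rfloor_2)$.

For the converse, $\phi^{2t}_t$ has constant magnitude and signs $+,-,-,+,\dots$. So $A_0$ annihilates it and $A_1$ maps it to a constant. The square wave $w^{2t}_{(t,0)}$ is therefore a combination of the $t^2$ wavelets of one subband, and by Lemma 1 of $n/(2t)$ stripes. Likewise, the checkerboard $w^{2t}_{(t,t)}$ consists of $t^2$ wavelets and of $(n/2t)^2$ DCT atoms that are not stripes. Both give equality in (2), and the first shows that (5) is sufficient. $\square$

**Remark 1.** It follows that
$$\operatorname{spark}(D)=\min_t\Big(t^2+\frac n{2t}\Big)=\Theta(N^{1/3}).$$
If the stripes are deleted, the spark becomes $\Theta(\sqrt N)$ and is at least $\sqrt N$. For a $512\times512$ image the spark is $80$. Deleting the $1022$ stripes, out of $262144$ cosines, raises it to $512$.

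**Remark 2.** Basis Pursuit fails far below this threshold. The image $w^T_{(1,0)}-\beta_0\phi_{(1,0)}$ has a representation with one cosine and fewer than $T^2$ wavelets, whose $\ell_1$ norm is at least $1$. By (4), its pure DCT expansion has $\ell_1$ norm at most $\pi(1+\ln n)/(2T)$. This is less than $1$ for some $T=O(\log N)$. For large $N$, Basis Pursuit therefore misses a unique sparsest representation with only $O(\log^2N)$ atoms.

## 4. FINDING ALL THE SPARSE REPRESENTATIONS

Beyond the uniqueness bound the solutions can form continuous families. To *find all* solutions will mean to output a finite list of affine subspaces whose union is the solution set.

### 4.1. Separating one subband

The next lemma is the usual analysis of orthogonal matching pursuit [14], with weights to allow for unbalanced sparsities.

**Lemma 3.** *Let $W$ be an orthogonal $L\times L$ matrix with entries of magnitude at most $\mu$. Let $z=Wa+b$, where $\|a\|_0\le p$, $\|b\|_0\le q$, $p,q\ge1$ and $4\mu^2pq<1$. Then $a$ and $b$ can be computed from $z$ in $O(L^3)$ operations.*

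*Proof.* Let $\rho$ be the least-squares residual of $z$ on the atoms selected so far. Give the atoms the scores $\sqrt p\,|(W^T\rho)_i|$ and $\sqrt q\,|\rho_i|$, and select one with the largest score.

Suppose only true atoms have been selected. Then $\rho=Wa'+b'$, with $a',b'$ supported inside the supports of $a,b$. Put
$$M=\max(\sqrt p\,\|a'\|_\infty,\sqrt q\,\|b'\|_\infty),\qquad \delta=\mu\sqrt{pq}<\tfrac12.$$
False atoms score at most $\delta M$, selected atoms score zero, and some true atom scores at least $(1-\delta)M$. So a new true atom is selected until $M=0$, when the least-squares coefficients equal $a$ and $b$. There are at most $L$ steps, each costing $O(L^2)$. $\square$

### 4.2. Voting and peeling

At a coarse level, all $K_p$ cosines may alias into a subband that is too small for Lemma 3. However, once the finer wavelets are removed, each remaining unknown is repeated across a whole aliasing class. A vote then eliminates most of the cosines.

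**Proposition 2.** *Let $y$ be any image and let $K_q\ge1$. All solutions of (1) with at most $K_s$ stripes, $K_c$ other DCT atoms and $K_q$ wavelets can be found*

*(a) in $O(N^3)$ operations, if $(K_s^2+K_c)K_q<N/256$;*

*(b) in $N^{O(1+K_s^2K_q/N)}$ operations, if $K_cK_q\le N/256$.*

*In addition,*

*(c) for any $K_p$, all $(K_p,K_q)$-sparse solutions can be found in $N^{O(1+K_p^2K_q/N)}$ operations.*

*Proof.* Fix a solution $y=f+g$, with DCT part $f$ and wavelet part $g$. We run through the stages $m=n,n/2,\dots$. At stage $m$ the part $g^+$ of $g$ at levels $t\ge m$ is known; initially it is zero. Write
$$y-g^+=f+g^-,\qquad g^-=\sum_{\nu\ne0}c_\nu w^m_\nu .$$

*Vote.* For each $\nu\ne0$ compute the ratios
$$\frac{\langle y-g^+,\phi_\ell\rangle}{\langle w^m_\nu,\phi_\ell\rangle},\qquad \ell\in C_\nu.$$
Let $\tilde c_\nu$ be a most frequent value, and put $\tilde g=\sum_{\nu\neq0}\tilde c_\nu w^m_\nu$. By Lemma 1, a ratio is defined and equals $c_\nu$ unless $f$ uses $\phi_\ell$. So $\tilde c_\nu\ne c_\nu$ only if $f$ uses at least half of $C_\nu$. Consequently $\tilde g-g^-$ is a combination of at most
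$$k=\lfloor 2K_sm/n\rfloor+\lfloor 2K_cm^2/N\rfloor \tag{6}$$
of the $w^m_\nu$.

*Peel.* Suppose that $k\ge1$ and
$$64\,kK_q<m^2, \tag{7}$$
and let $t=m/2$. By Lemma 1, each array $S_{t,e}\tilde g$ is the $K_q$-sparse array $S_{t,e}g$ plus at most $k$ DCT atoms. Lemma 3 applies with $\mu=2/t$. It recovers level $t$ of $g$, and we pass to stage $m/2$.

These computations do not depend on the solution we fixed, so the peeled levels are common to all solutions. If the procedure of Lemma 3 does not finish within $k+K_q$ steps, there is no solution and we stop.

*Finish.* Suppose instead that $k=0$ or that (7) fails; this happens at $m=1$ at the latest. For every set $I$ of at most $k$ nonzero indices, put
$$g(\gamma)=g^++\tilde g-\sum_{\nu\in I}\gamma_\nu w^m_\nu,\qquad x(\gamma)=\big(\Phi^T(y-g(\gamma)),\ \Psi^Tg(\gamma)\big).$$
Each $x(\gamma)$ solves (1), and our solution equals $x(\gamma^*)$ for some $I$ and $\gamma^*$.

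The coordinates of $x(\gamma)$ that vanish at $\gamma^*$ cut out an affine subspace of parameters, and at most $k$ of them suffice to define it. On that subspace the support of $x(\gamma)$ lies inside the support of $x(\gamma^*)$. We therefore try every set of at most $k$ coordinates and solve for their vanishing. We output the resulting family if its coordinates that are not identically zero respect the sparsity bounds. This gives all solutions and nothing else.

*Cost.* Voting and peeling cost $O(N^3)$ in total. The last step costs $O((2N)^{2k+3})$, so it remains to bound the final $k$.

For (a), use $\lfloor u\rfloor\le u^2$ in the first term of (6). This gives $k\le4(K_s^2+K_c)m^2/N$. Thus (7) never fails, and the final $k$ is zero.

For (b), suppose (7) fails, and write (6) as $k=k'+k''$. By hypothesis $k''\le m^2/(128K_q)$. Since $k\ge m^2/(64K_q)$, we get
$$k'\ge m^2/(128K_q)\ge k''.$$
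Substituting $m\ge k'n/(2K_s)$ gives $k'\le512K_s^2K_q/N$. Hence $k\le1024K_s^2K_q/N$.

For (c), run the algorithm with $K_s=K_c=K_p$, and impose the total bound $K_p$ in the final test. If $K_pK_q\le N/256$, (b) applies. Otherwise $k\le4K_p\le1024K_p^2K_q/N$. $\square$

### 4.3. The limit of polynomial lists

Part (c) is polynomial at every fixed multiple of $N^{1/3}$. This range cannot be enlarged.

**Proposition 3.** *Let $K=\lambda N^{1/3}$ be an integer with $4\le K\le n/2$. There is an image whose set of $(K,K)$-sparse representations is not a union of fewer than $N^{(\lambda^{3/2}-2)/8}$ affine subspaces.*

*Proof.* Put $T=\lfloor\sqrt K\rfloor_2$, $r=n/T$ and $k=\lfloor K/r\rfloor$. Then
$$r\ge N^{1/4},\qquad \lambda^{3/2}/2-1\le k<T.$$
Choose distinct numbers $\alpha_\ell$ and let
$$y=h+\sum_{i=1}^k\ \sum_{\ell\in C_{(i,0)}}\alpha_\ell\,\langle w^T_{(i,0)},\phi_\ell\rangle\,\phi_\ell ,$$
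where $h$ is the sum of any $K-k(r-1)$ DCT atoms outside these $k$ classes.

Pick one index $\ell(i)$ in each class. The image $g=\sum_i\alpha_{\ell(i)}w^T_{(i,0)}$ uses fewer than $T^2\le K$ wavelets. Subtracting it from $y$ cancels exactly the chosen DCT coefficients, and leaves exactly $K$. We obtain $r^k$ representations with different DCT supports of size $K$. The line through any two of them contains vectors with more than $K$ DCT atoms. So no affine subspace of solutions contains two of them. $\square$

## 5. RECOVERY FROM NOISY IMAGES

We now observe $y=Dx+\eta$, where $\|\eta\|\le\varepsilon$ for a known $\varepsilon>0$. We first need a robust version of Lemma 3. It is a standard alternating thresholding argument; see [1], [15] for the method.

**Lemma 4.** *Let $W$, $a$ and $b$ be as in Lemma 3, with $64\mu^2pq\le1$, and let $z=Wa+b+\eta$. Let $H_p$ keep the $p$ entries of largest magnitude. Starting from $b_0=0$, iterate*
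$$a_{i+1}=H_p(W^T(z-b_i)),\qquad b_{i+1}=H_q(z-Wa_{i+1}).$$
*Then $\|b_i-b\|\le2\cdot4^{-i}\|z\|+6\|\eta\|$.*

*Proof.* If $v$ is $p$-sparse, then $\|H_p(v+\xi)-v\|\le2\|\xi_J\|$, where $J$ is the union of the supports of $v$ and $H_p(v+\xi)$. Every $2q\times2p$ submatrix of $W$ has norm at most $2\mu\sqrt{pq}\le1/4$. Hence
$$\|a_{i+1}-a\|\le\tfrac12\|b_i-b\|+2\|\eta\|,\qquad \|b_{i+1}-b\|\le\tfrac12\|a_{i+1}-a\|+2\|\eta\|.$$
It follows that $\|b_i-b\|\le4^{-i}\|b\|+4\|\eta\|$. Finally, $|\langle Wa,b\rangle|\le\|a\|\|b\|/8$ implies $\|b\|\le2\|z-\eta\|$. $\square$

**Proposition 4.** *There is an absolute constant $c>0$ with the following property. Let $x$ be $(K_p,K_q)$-sparse, with $K_p,K_q\ge1$. In each case below, an estimate $\hat x$ can be computed in $O(N\log N\,\log(2+\|y\|/\varepsilon))$ operations.*

*(a) If $K_p^2K_q\le cN$, then $\|\hat x-x\|\lesssim\sqrt{K_pK_q}\;\varepsilon$. No estimator improves this worst-case bound by more than a constant factor.*

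*(b) If $x$ is known to contain no stripes and $K_pK_q\le cN$, then $\|\hat x-x\|\lesssim K_q\sqrt{K_p}\;\varepsilon$. If also $K_p^2K_q\ge64N$, no estimator improves this worst-case bound by more than a factor $O(\log N)$.*

*Proof.* Write $Dx=f+g$ and $\tau=\sqrt{K_q}$. It suffices to find a mean-zero estimate $\hat g$ of $g$ with the stated accuracy and return $(\Phi^T(y-\hat g),\Psi^T\hat g)$. Let $m$ be the least power of two that is at least $6000K_p\tau$ in case (a), or at least $48\sqrt{K_pK_q}$ in case (b). Taking $c=6000^{-2}$ ensures $m\le n$. We always run Lemma 4 until $4^{-i}\|y\|\le\varepsilon$.

*Fine levels.* For $t\ge m$, Lemma 4 applies to each $S_{t,e}y$, with $\mu=2/t$, $p=K_p$ and $q=K_q$. The subbands are mutually orthogonal, so these levels of $g$ are recovered with total error $O(\varepsilon)$.

It remains to estimate $G=R_mg$. This is a combination of at most $K_q$ wavelets on the $m\times m$ grid, while $R_mf$ has at most $K_p$ DCT atoms.

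Let $\partial_1,\partial_2$ take differences of adjacent entries along the two axes. In one dimension, differencing annihilates $\phi^m_0$. It maps each other $\phi^m_\ell$ to a multiple of $\sqrt{2/m}\sin(\pi\ell a/m)$, $1\le a<m$, and these vectors form an orthonormal basis. Thus each of $\partial_1R_mf$, $\partial_2R_mf$ and $\partial_1\partial_2R_mf$ is $K_p$-sparse in an orthonormal basis with entries of magnitude at most $2/m$.

*Coarse levels in case (a).* Consider a dyadic square $Q$ of side $B$. We claim that $\partial_iG$ is nonzero on at most $21\tau B$ of the edges with both ends in $Q$.

Only wavelets supported inside $Q$ contribute. There are at most $3\cdot4^h$ of side $B/2^h$, and each has at most $3B/2^h$ nonzero differences. The sides with $2^h\le\tau$ contribute at most $18\tau B$. The remaining wavelets contribute at most $3K_qB/\tau=3\tau B$. This proves the claim.

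Call a set of edges in direction $i$ *admissible* if it obeys this bound in every dyadic square. Lemma 4 applies to $\partial_iR_my$ with $q=\lfloor21\tau m\rfloor$, and estimates $\partial_iG$ to within $O(\varepsilon)$. Replace this estimate by the nearest vector $v_i$ with admissible support, which at most doubles the error. Dyadic squares are nested or disjoint, so the admissible sets form a matroid. Hence $v_i$ is found by keeping entries greedily in order of decreasing magnitude [16]. The error $E_i=v_i-\partial_iG$ has norm $O(\varepsilon)$ and has at most $42\tau B$ nonzero entries in any dyadic square of side $B$.

We now read the Haar coefficients from the gradient, as in total variation theory [17]. Let $\psi$ be a wavelet on $Q$, and choose a direction $i$ in which it oscillates. Summation by parts gives $\langle G,\psi\rangle=\langle\partial_iG,\theta_\psi\rangle$, where $\theta_\psi$ is supported on the edges inside $Q$ and has entries of magnitude at most $1/2$. Estimate this coefficient by $\langle v_i,\theta_\psi\rangle$. By Cauchy–Schwarz, the squared error is
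$$|\langle E_i,\theta_\psi\rangle|^2\lesssim\tau B\,\|E_i|_Q\|^2 .$$
Sum over the squares of side $B$, and then over $B=2,4,\dots,m$. The total is $O(\tau m\varepsilon^2)=O(K_pK_q\varepsilon^2)$.

*Coarse levels in case (b).* The array $\partial_1\partial_2G$ has at most $9K_q$ nonzero entries. Lemma 4, applied to $\partial_1\partial_2R_my$, gives a $9K_q$-sparse estimate with Euclidean error $O(\varepsilon)$, hence with $\ell_1$ error $O(\tau\varepsilon)$.

Let $G'$ be its cumulative sum along both axes. Up to an array of the form $u[a_1]+u'[a_2]$, it agrees with $G$ to within $O(\tau\varepsilon)$ at every entry. So the DCT coefficients of $G'$ with both frequencies nonzero estimate those of $G$ with total error $O(m\tau\varepsilon)=O(K_q\sqrt{K_p}\,\varepsilon)$.

By Lemma 1, $R_mf$ contains no stripes. The stripe coefficients of $G$ can therefore be read from $R_my$, with error at most $\varepsilon$. The mean of $G$ is zero.

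In both cases, fast cosine and sine transforms make each round of iterations cost $O(N\log N)$. The remaining steps cost $O(N\log N)$ in total.

*Lower bounds.* If $\|Dx\|\le\varepsilon$, then $y=0$ is a possible observation of both $x$ and $-x$. Every estimator errs by at least $\|x\|$ on one of them. By scaling, it suffices to exhibit a sparse $x$ with $\|x\|\ge1$ and $\|Dx\|$ small.

Put $T=\max(2,\lfloor\tau\rfloor_2)$, so that $T\ge\tau/2$. Each of $w^T_{(1,0)}$ and $w^T_{(1,1)}$ has unit norm and uses at most $K_q$ wavelets.

For (a), take the wavelet expansion of $w^T_{(1,0)}$ and subtract its first $K_p$ DCT terms. By (4),
$$\|Dx\|^2\le\sum_{i\ge K_p}\frac{\pi^2}{4i^2T^2}\lesssim\frac1{K_pK_q}.$$

For (b), take $w^T_{(1,1)}$. It contains no stripes, and its DCT coefficients are $\beta_i\beta_{i'}$ for $0\le i,i'<r=n/T$. The extra hypothesis gives $K_p\ge4r$. So we can subtract all $2r-1$ terms with $ii'=0$, together with the $\lfloor K_p/2\rfloor+1$ largest other terms.

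At most $X(1+\ln n)$ pairs have $1\le ii'\le X$. By (4), the $h$-th largest term with $ii'\ne0$ is therefore $O(\log N/(T^2h))$. Summing the squares over $h>K_p/2$ gives
$$\|Dx\|\lesssim\frac{\log N}{K_q\sqrt{K_p}}.\qquad\square$$

**Remark 3.** Deleting the stripes restores uniqueness up to $K_pK_q$ of order $N$, but the cube-root threshold remains visible. Within the range of (b), as $K_p^2K_q$ passes from $cN$ to $64N$, the best possible noise amplification grows by a factor of order at least $\sqrt{K_q}/\log N$.

## 6. CONCLUSIONS

For dyadic square images in the DCT and the full-depth Haar basis, worst-case sparse recovery is governed by $K_p^2K_q/N$. We have found the exact region in which the atoms are independent and identified the stripes as the cause of the cube root. We have also given a polynomial algorithm up to any fixed multiple of the threshold, and the optimal order of noise amplification below a small multiple of it.

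The algorithmic constants are large and have not been optimised, and we have not tested the algorithms numerically. At $\lambda N^{1/3}$ atoms per basis, the exponent in Proposition 2 is $O(1+\lambda^3)$, while the lower bound of Proposition 3 grows like $\lambda^{3/2}$. Closing this gap, and removing the logarithm in Proposition 4(b), remain open.
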